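\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\el}{\operatorname{el}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{silemma}{Lemma}[section]

\title{Global Identification of Popularity--Location Dependence\\ in Sparse Spatial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighbors in a spatial network may have similar degrees because popular nodes gather in the same places, or merely because they share potential contacts. Papamichalis and Ruane separate the two effects in a three-parameter random-connection model. Their computer-assisted proof shows that mean degree, transitivity, and assortativity identify the parameters on a bounded box. This paper asks how far identification extends, and obtains three results. First, three summaries of the degree distribution identify the model on its entire parameter space, in every dimension and for every shape of connection window. The Jacobian never vanishes, and the proof uses no computer. Second, the change of summaries is necessary: outside the box, a model with dependence can have exactly the mean degree, transitivity, and assortativity of a model without it. Third, identification does not need the parametric family. When the dimension, kernel, position density, and conditional popularity laws are all unknown, we determine exactly which models have the same motif densities. The strength of the dependence is always identified, although no finite list of motifs suffices.
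\end{abstract}

\section{Introduction}

Degree assortativity \citep{newman2002} is often read as evidence that popular nodes sort together. In a spatial network that reading is unsafe, since adjacent nodes share potential neighbors and geometric graphs are assortative for this reason alone \citep{patularu2026}. \citet{pr2025} model sorting as dependence between a node's latent popularity and its latent position. Their central theorem concerns a one-dimensional submodel with intensity $\lambda$, range $\eta$, and dependence strength $\psi\in[0,1/6]$. It states that mean degree $\ell$, transitivity $C$, and assortativity $r$ determine $(\lambda,\eta,\psi)$ on
\begin{equation}
 B=[1,5]\times[5,15]\times[0,0.15],
\end{equation}
that the Jacobian is nonsingular there, and that $r$ increases with $\psi$ when $(\ell,C)$ is held fixed. The proof rests on interval arithmetic. A second computation treats planar discs, and any other box, kernel, or popularity law calls for a new one. Inhomogeneous positions are left open.

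Three questions follow. Can three summaries identify the submodel everywhere? Can they be $(\ell,C,r)$? Is the dependence still identified once the parametric assumptions are dropped? The last question matters because an estimate of sorting is hard to defend if it is identified only through an assumed copula.

This paper answers yes, no, and yes. First, three functions of the mean degree and of three values of the degree generating function are jointly injective on $(0,\infty)^2\times[0,1/6]$. They have a nonsingular Jacobian and a monotone profile, so each of the three certified conclusions has a counterpart on the whole space (Theorem~\ref{thm:three}). Second, $(\ell,C,r)$ is not injective on that space and cannot even decide whether $\psi=0$ (Theorem~\ref{thm:fail}). Third, in the general finite-range model, we classify the models that share their motif densities (Theorem~\ref{thm:general}). The classification identifies $\psi$ for every copula, every popularity marginal, and every kernel, with an unknown position density.

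Two observations drive the positive results. Near zero, the distribution of a node's expected degree has Taylor coefficients whose scale-free ratios are algebraic in the parameters. This reduces the main sign condition to a quadratic inequality. In addition, the motif densities of a sparse graph determine the local law of the same model at every higher node density, and at infinite density the latent variables can be read off the graph.

Several neighboring results should be distinguished from ours. Graphons are determined by their subgraph densities \citep{bcl2010}, and graphexes by their graph processes \citep{bccl2018}, up to measure-preserving maps. We borrow the time-labeled Poisson construction from the graphex literature, though translation-invariant kernels violate its local finiteness condition. A geometric graph on a dense subset of a Banach space determines the space \citep{bjq2016}; see also \citet{bj2011}. \citet{adl2023} estimate the dimension of an unweighted geometric graph. \citet{bl2026} identify the connection profile of a weight-dependent model when positions are observed. They also note that the mean degree and the fraction of isolated nodes determine its attachment exponent. None of these results concerns dependence between hidden weights and hidden positions, for which the theorem on $B$ is the strongest result we know.

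Throughout, $|\cdot|$ denotes the volume of a set or the mass of a measure. Section~\ref{sec:model} gives the model and Section~\ref{sec:limits} its observable limits. Sections~\ref{sec:sub} and~\ref{sec:general} state the theorems, and Section~\ref{sec:disc} discusses their limitations. The Supplement contains all proofs.

\section{Model and invariant estimand}\label{sec:model}

Let $\T^d=\R^d/\mathbb Z^d$, let $\delta(x,y)$ be the centered representative of $y-x$, and suppose $\rho_n=n\eps_n^d\to\rho\in(0,\infty)$. Nodes $(X_i,W_i)$, $i\le n$, are independent with law $f(x)\,dx\,H_x(dw)$ on $\T^d\times(0,\infty)$. Here $f$ is a bounded positive density and $H$ is any probability kernel. Given the nodes, edges appear independently with probabilities
\begin{equation}\label{eq:link}
 1-\exp\Bigl\{-\frac{\lambda}{\rho_n}W_iW_j\,k\bigl(\delta(X_i,X_j)/\eps_n\bigr)\Bigr\},\qquad\lambda>0.
\end{equation}
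The kernel $k\ge0$ is Borel, bounded, and even, and its window $K=\{k>0\}$ is bounded with $|K|>0$. Only the graph is observed. This is the general model of \citet{pr2025} with positive marks, except that they take $f\equiv1$ and require $H_x$ to be continuous in total variation.

To remove the scalings that leave \eqref{eq:link} unchanged, put
\[
 \kappa=\rho|K|,\qquad k^\circ(u)=\frac{k(|K|^{1/d}u)}{\|k\|_\infty},\qquad
 W^\circ=\Bigl(\frac{\lambda\|k\|_\infty}{\rho}\Bigr)^{1/2}W,\qquad \mu_x=\kappa f(x)H^\circ_x,
\]
where $H_x^\circ$ is the law of $W^\circ$ given $X=x$. Thus $k^\circ$ has essential supremum one and a window $K^\circ$ of volume one. With $\bar H$ the marginal law of $W$, the estimand is
\begin{equation}\label{eq:psi}
 \psi=\E\,\chi^2(H_X\,\|\,\bar H)\in[0,\infty].
\end{equation}
It is unchanged when $W$ is rescaled, and it is zero exactly when $W$ and $X$ are independent.

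The \emph{hard-range submodel} takes $f\equiv1$, $\rho_n=1$, $k=\one_K$, and $W=V\in(0,1]$ with conditional density
\begin{equation}
 h_t(v)=1+t(2v-1),\qquad t=t(x)=\sqrt{6\psi}\,\cos(2\pi x_1).
\end{equation}
This use of $\psi$ agrees with \eqref{eq:psi}. Other frequencies and phases give $t(X)$ the same law and hence give the same limits. The full parameter space is
\[
 \theta=(\lambda,\kappa,\psi)\in\Theta=(0,\infty)^2\times[0,\tfrac16].
\]
The case certified on $B$ is $d=1$, $K=[-\eta,\eta]$, $\kappa=2\eta$.

\section{Realized limits}\label{sec:limits}

A \emph{motif} is a connected simple graph $F$ on $\{1,\dots,v\}$. With $q(w,w';u)=1-e^{-ww'k^\circ(u)}$ and $u_1=0$, define
\begin{equation}\label{eq:m}
 J_F(\mu)=\int\prod_{ij\in F}q(w_i,w_j;u_i-u_j)\prod_{i=1}^v\mu(dw_i)\,du_2\cdots du_v,
 \qquad m(F)=\E\,\frac{J_F(\mu_X)}{|\mu_X|}.
\end{equation}

\begin{lemma}[Motif densities]\label{lem:motif}
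For every motif $F$, the number of injective homomorphisms from $F$ into the observed graph, divided by $n$, converges in $L^2$ to $m(F)$.
\end{lemma}

Limits of this kind are standard; compare \citet{vdh2023}. Section~\ref{s:limits} gives a short proof that needs no continuity of $f$ or $H$. By the lemma, one large graph distinguishes any two models whose motif densities differ.

In the submodel, the limiting degree $D$ of a node is mixed Poisson with random mean $\kappa g_t(\lambda V)$, where
\[
 g_t(y)=\int_0^1(1-e^{-yv})h_t(v)\,dv .
\]
Put $E=\E g_t(\lambda V)$ and $\xi=g_t(\lambda V)/E$. Then $\ell=\kappa E$ and $\E(1-z/\ell)^D=\E e^{-z\xi}$. The last quantity depends on the model only through $(\lambda,\psi)$.

\section{Global identification in the hard-range submodel}\label{sec:sub}

For $z>0$, let $R_i=\E(1-iz/\ell)^D-e^{-iz}$ for $i=1,2,3$, and set
\begin{gather*}
 \gamma_1^z=\tfrac z2(R_1-16R_2+27R_3),\qquad
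 \gamma_2^z=\tfrac{z^2}4(-5R_1+64R_2-81R_3),\\
 \gamma_3^z=\tfrac{z^3}2(R_1-8R_2+9R_3).
\end{gather*}
For a constant $\epsilon>0$, the three summaries are
\begin{equation}\label{eq:M}
 M^z=(\ell,Y^z,Z^z),\qquad Y^z=\frac{\gamma_2^z}{(\gamma_1^z)^2},\qquad
 Z^z=\epsilon\gamma_1^z-\frac{\gamma_3^z}{(\gamma_1^z)^3}.
\end{equation}
They are computed from four averages over nodes, whereas $(\ell,C,r)$ uses five motif counts.

\begin{theorem}[Identification on the whole parameter space]\label{thm:three}
There are absolute constants $\epsilon,z_0,c>0$ with the following property. For every $z\ge z_0$, every $d$, and every window $K$, the map $M^z$ is well defined and continuously differentiable on $\Theta$, and:
\begin{enumerate}
\item[(i)] $M^z$ is injective on $\Theta$, including the faces $\psi=0$ and $\psi=1/6$;
\item[(ii)] $\det DM^z\le-c\lambda(1+\lambda)$ throughout $\Theta$;
\item[(iii)] $dZ^z/d\psi\ge c$ along every profile on which $(\ell,Y^z)$ is constant.
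\end{enumerate}
\end{theorem}

The proof (Section~\ref{s:three}) shows that $\gamma_j^z$ approximates the $j$th Taylor coefficient at zero of the distribution function of $\xi$. The required signs are established for those coefficients by polynomial inequalities. They transfer to finite $z$ through an estimate that is uniform as $\lambda\to0$ and $\lambda\to\infty$. The final step is the monotone--triangular argument of \citet{pr2025}.

\begin{corollary}[Estimation without a parameter box]\label{cor:rate}
There is an estimator $\widehat\theta_n$, a function of the degree sequence alone, such that $\widehat\theta_n-\theta=O_p(n^{-1/2}+n^{-1/d})$ for every $\theta\in\Theta$, every $d$, and every $K$.
\end{corollary}

The next result shows that Theorem~\ref{thm:three} is false for the original triple. Write $M_3(\lambda,\eta,\psi)=(\ell,C,r)$ for $d=1$ and $K=[-\eta,\eta]$.

\begin{theorem}[Failure of the original summaries]\label{thm:fail}
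\leavevmode
\begin{enumerate}
\item[(i)] A locally unique profile holding $(\ell,C)$ fixed starts from every point $(\lambda,\eta,0)$. Its initial slope $dr/d\psi$ is negative when $\lambda=10^6$ and $\eta\le15$.
\item[(ii)] For every sufficiently small $\psi>0$ there are $\lambda,\lambda'>0$ and $\eta\in[5,15]$ with
\[
 M_3(\lambda,\eta,\psi)=M_3(\lambda',10,0).
\]
\end{enumerate}
\end{theorem}

\citet{pr2025} define the sorting contribution as the increment of $r$ along this profile. Outside $B$ it can therefore be negative, or zero at positive dependence. The proof is in Section~\ref{s:fail}.

\section{Global identification in the general model}\label{sec:general}

Now let every ingredient of \eqref{eq:link} be unknown. Tildes mark a second model.

\begin{theorem}[Complete classification]\label{thm:general}
\leavevmode
\begin{enumerate}
\item[(i)] Two models have the same motif densities if and only if $d=\tilde d$, $\kappa=\tilde\kappa$,
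\[
 \bigl(f(X),H^\circ_X\bigr)\overset{\mathrm{law}}{=}\bigl(\tilde f(\tilde X),\tilde H^\circ_{\tilde X}\bigr),
\]
and $k^\circ=\tilde k^\circ\circ A$ almost everywhere for some linear map $A$ with $|\det A|=1$.
\item[(ii)] In particular, the motif densities determine $\psi$ and the joint law of $(f(X),W^\circ)$.
\item[(iii)] Fix $d,k,\lambda,\rho$ and $f\equiv1$. For every finite list of motifs there are two models that agree on the list, one with $\psi=0$ and one with $\psi=1$.
\end{enumerate}
\end{theorem}

Part (ii) shows that the graph determines whether popularity and position are dependent. It also determines whether popular nodes favor dense or sparse regions, for example through the sign of the rank correlation of $f(X)$ and $W$. No lower bound on the mean degree is assumed, so the graph may have no giant component.

The proof (Section~\ref{s:general}) couples two models with equal motif densities so that they produce the same graph at infinite density. Each set of latent positions is then a harmonic function of the other, and the Choquet--Deny theorem forces that function to be linear. The marks are recovered afterwards.

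\section{Discussion}\label{sec:disc}

Popularity--location dependence is identified from one sparse graph without a parameter box and without a parametric copula. Some restriction on the parameters is unavoidable for $(\ell,C,r)$, but other summaries need none.

The results have limits. The constants in Theorem~\ref{thm:three} are not computed, whereas the certificate on $B$ gives numerical bounds. The empirical generating function is also very noisy when $z/\ell$ is large, so we claim no practical advantage over $(\ell,C,r)$ inside $B$. The value $10^6$ in Theorem~\ref{thm:fail} was chosen to make the error terms small, and we do not locate the first failure. Theorem~\ref{thm:general} gives no rate of estimation. It concerns independently sampled, unobserved positions, and it does not cover fixed designs. Models that it treats as equivalent might still be separated by nonlocal statistics.

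Natural next problems are optimal rates for $\psi$ over smoothness classes and kernels of unbounded range.

\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\LARGE Supplementary Material}\end{center}

\noindent Section~\ref{s:limits} proves Lemma~\ref{lem:motif}. Section~\ref{s:three} proves Theorem~\ref{thm:three} and Corollary~\ref{cor:rate}. Sections~\ref{s:fail} and~\ref{s:general} prove Theorems~\ref{thm:fail} and~\ref{thm:general}.

\section{Motif limits}\label{s:limits}

\begin{proof}[Proof of Lemma~\ref{lem:motif}]
A copy of $F$ has diameter $O(\eps_n)$ and so lifts to $\R^d$ for large $n$. Substitute $x_i=x+\eps_n|K|^{1/d}u_i$. Replacing $\rho_n$ by $\rho$ changes \eqref{eq:link} by $o(1)$, uniformly in the marks. The expected count divided by $n$ is therefore
\[
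 \frac1\kappa\int\prod_{ij\in F}q(w_i,w_j;u_i-u_j)\prod_i\mu_{x_i}(dw_i)\,dx\,du_2\cdots du_v+o(1).
\]
For fixed $u$, the Laplace transform of $\int\bigotimes_i\mu_{x_i}\,dx$ is the integral of a product of translates of bounded functions. Translation is continuous in $L^1(\T^d)$, so these measures converge weakly to $\int\mu_x^{\otimes v}dx$. The integrand is bounded and continuous in the marks, and $u$ ranges over a bounded set. Dominated convergence gives the limit $m(F)$.

Copies on disjoint vertex sets are independent. Two overlapping copies form one of finitely many motifs, each with expected count $O(n)$. Hence the count has variance $O(n)$.
\end{proof}

\section{Three summaries on the whole parameter space}\label{s:three}

Write $\av{\cdot}$ for the average over $t=\sqrt{6\psi}\cos2\pi x$ with $x$ uniform on $[0,1]$. For $\varphi\in C^2[-1,1]$, integration by parts gives
\begin{equation}\label{eq:dpsi}
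 \partial_\psi\av{\varphi(t)}=3\av{\varphi''(t)\sin^22\pi x},
\end{equation}
which also holds at $\psi=0$ by continuity. The functions $g_t(\lambda v)/\lambda$ and $E/\lambda$ are entire in $\lambda$, and the second is positive at $\lambda=0$. So $\xi$ and the $R_i$ extend to the closed strip $\Sigma=[0,\infty)\times[0,1/6]$ of pairs $(\lambda,\psi)$. Until the proof of Corollary~\ref{cor:rate}, all constants are absolute, and $c>0$ may change from line to line.

\subsection{Exact reduction of the lower tail}

Put $\sigma=(1-2\psi/3)^{-1/2}$, $p=\sigma^2-1\in[0,1/8]$, and $\nu=1/(4\sigma-3)$. Define
\[
 \mathsf a=2+5p-6p^2,\qquad \mathsf b=25+57p-180p^2+175p^3,\qquad \mathsf c=p(1-p).
\]
Let $y_t$ be the inverse of the increasing bijection $g_t:[0,\infty)\to[0,1)$.

\begin{silemma}[Lower tail]\label{lem:tail}
For $\lambda>0$ and $0\le a\le1/3$,
\begin{equation}\label{eq:Phi}
 \Phi(a):=\Pp(\xi\le a)=\av{(1-t)u+tu^2},\qquad u=y_t(aE)/\lambda .
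\end{equation}
Moreover $\Phi(a)=\gamma_1a+\gamma_2a^2+\gamma_3a^3+\cdots$ near zero, with
\[
 \gamma_1=\frac{2E}{\lambda\nu},\qquad
 \gamma_2=\frac{2\sigma E^2}{3\lambda^2}(\lambda\mathsf a-18p),\qquad
 \gamma_3=\frac{2\sigma^3E^3}{45\lambda^2}(\lambda\mathsf b-450\mathsf c).
\]
\end{silemma}

\begin{proof}
With $\omega=1+t/3$, the first three moments of $h_t$ are
\[
 m_1=\omega/2,\qquad m_2=(3\omega-1)/6,\qquad m_3=(9\omega-4)/20.
\]
Concavity gives $g_t(\lambda)\ge m_1(1-e^{-\lambda})\ge E/3$. Thus $u\le1$, and \eqref{eq:Phi} is the average of $\int_0^uh_t$.

Inverting $g_t(y)=m_1y-m_2y^2/2+m_3y^3/6-\cdots$ gives $y_t(\zeta)=b_1\zeta+b_2\zeta^2+b_3\zeta^3+\cdots$, where
\[
 b_1=\frac2\omega,\qquad b_2=\frac{2(3\omega-1)}{3\omega^3},\qquad b_3=\frac{2(63\omega^2-48\omega+10)}{45\omega^5}.
\]
Laplace's integral for the Legendre polynomials gives $j_n:=\av{\omega^{-n}}=\sigma^nP_{n-1}(\sigma)$. Explicitly,
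\begin{gather*}
 j_1=\sigma,\qquad j_2=\sigma^3,\qquad j_3=\tfrac12\sigma^3(3\sigma^2-1),\\
 j_4=\tfrac12\sigma^5(5\sigma^2-3),\qquad j_5=\tfrac18\sigma^5(35\sigma^4-30\sigma^2+3).
\end{gather*}
Since $t=3\omega-3$, we obtain
\begin{align*}
 \av{(1-t)b_1}&=8j_1-6=2/\nu,\\
 \av{(1-t)b_2}&=\tfrac23(-9j_1+15j_2-4j_3)=\tfrac23\sigma\mathsf a,\\
 \av{tb_1^2}&=12(j_1-j_2)=-12\sigma p,\\
 \av{(1-t)b_3}&=\tfrac2{45}(-189j_2+396j_3-222j_4+40j_5)=\tfrac2{45}\sigma^3\mathsf b,\\
 \av{2tb_1b_2}&=8(3j_2-4j_3+j_4)=-20\sigma^3\mathsf c.
\end{align*}
Substitution in \eqref{eq:Phi} gives the coefficients.
\end{proof}

\subsection{Sign conditions}

Let $Y=\gamma_2/\gamma_1^2$, $Z_0=-\gamma_3/\gamma_1^3$, and $Z=\epsilon\gamma_1+Z_0$. Write $\{Y,Z\}=\partial_\lambda Y\,\partial_\psi Z-\partial_\psi Y\,\partial_\lambda Z$.

\begin{silemma}[Signs on the whole strip]\label{lem:signs}
There are $\epsilon,c>0$ such that, on $\Sigma$,
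\begin{equation}\label{eq:signs}
 c\le\partial_\lambda Y\le1/c,\qquad \partial_\psi Y\le-c(1+\lambda),\qquad \{Y,Z\}\ge c(1+\lambda)^2 .
\end{equation}
\end{silemma}

\begin{proof}
With $L=\lambda/18$, Lemma~\ref{lem:tail} gives
\[
 Y=3\sigma\nu^2(L\mathsf a-p),\qquad Z_0=-\tfrac95\sigma^3\nu^3L(L\mathsf b-25\mathsf c).
\]
On $[0,1/8]$ we have $2\le\mathsf a\le21/8$ and $\mathsf b\ge25$. The function $\nu$ is convex in $p$, being the reciprocal of a positive concave function. Its tangent at $0$ and the bound $\nu(1/8)=(\sqrt2+1)/3<13/16$ give
\begin{equation}\label{eq:nu}
 1-2p\le\nu\le1-\tfrac32p .
\end{equation}
The first claim in \eqref{eq:signs} follows.

\paragraph{The derivative in $\psi$.}
The operator $\partial=\sigma\partial_\sigma=2(1+p)\partial_p$ is $\partial_\psi$ times a factor bounded between positive constants. It satisfies $\partial\log\sigma=1$ and $\partial\log\nu=-1-3\nu$. With primes for $p$-derivatives,
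\[
 \partial Y=3\sigma\nu^2\bigl[L\{2(1+p)\mathsf a'-(1+6\nu)\mathsf a\}-\mathsf d\bigr],\qquad \mathsf d=2+p-6\nu p.
\]
The expression in braces is at most $10-11=-1$. By \eqref{eq:nu}, $\mathsf d\ge2-5p+9p^2\ge97/64$. This proves the second claim.

\paragraph{A quadratic inequality.}
Differentiation gives
\[
 \partial_LY\,\partial Z_0-\partial Y\,\partial_LZ_0=\tfrac{27}5\sigma^4\nu^5(J_2L^2+J_1L+J_0),
\]
where
\begin{align*}
 J_2&=2(1+p)(2\mathsf a'\mathsf b-\mathsf a\mathsf b')-(2+3\nu)\mathsf a\mathsf b,\\
 J_1&=25\{2(1+p)(\mathsf a\mathsf c'-\mathsf a'\mathsf c)+(1-3\nu)\mathsf a\mathsf c\}-2\mathsf b\mathsf d,\\
 J_0&=25\,\mathsf c\,\mathsf d\ \ge\ 25\cdot\tfrac78\cdot\tfrac{97}{64}\,p\ \ge\ 33p .
\end{align*}
Regarded as a function of $\nu$, $J_2$ is decreasing. The coefficient of $\nu$ in $J_1$ is $p\{12\mathsf b-75\mathsf a(1-p)\}\ge0$. Inserting the upper bound of \eqref{eq:nu} in $J_2$ and the lower bound in $J_1$ yields
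\begin{align*}
 J_2&\ge(22+112p-1141.5p^2)+p^3(1865.5-13319p)+p^5(11947.5-4725p),\\
 J_1&\ge-178p+p^2(690-2818p)+p^4(4120-3300p)\ \ge\ -p(178-337p).
\end{align*}
In the bound for $J_2$, the first bracket is concave and exceeds $18$ at both ends of $[0,1/8]$. The other two brackets are positive, so $J_2\ge18$. The function $p(178-337p)^2$ increases on $[0,1/8]$, so it is at most $136^2/8=2312$. Hence
\[
 J_2L^2+J_1L+J_0\ge18L^2-\sqrt{2312}\,L\sqrt p+33p .
\]
Since $2312<4\cdot18\cdot33=2376$, this form in $(L,\sqrt p)$ is positive definite. Thus
\begin{equation}\label{eq:YZ0}
 \{Y,Z_0\}\ge c(\lambda^2+\psi).
\end{equation}

\paragraph{The corner $\lambda=\psi=0$.}
We have $E/\lambda=\av{m_1^2}-\lambda\av{m_2^2}/2+O(\lambda^2)$. To first order at the corner, therefore,
\[
 Y=\tfrac13\lambda-2\psi,\qquad \gamma_1=\tfrac12-\tfrac19\lambda+\tfrac56\psi .
\]
So $\{Y,\gamma_1\}=1/18$ there, and it exceeds $1/36$ on a neighborhood $U$ of the corner. It is bounded on $\Sigma$, because $E$, $\lambda\partial_\lambda E$, and $\partial_\psi E$ are bounded. Outside $U$, \eqref{eq:YZ0} gives $\{Y,Z_0\}\ge c(1+\lambda)^2$. Any sufficiently small $\epsilon>0$ now gives the third claim.
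\end{proof}

\subsection{Uniform approximation by observable summaries}

For functions on $\Sigma$, define the submultiplicative norm
\[
 \|\varphi\|=\sup_\Sigma\bigl\{|\varphi|+(1+\lambda)|\partial_\lambda\varphi|+|\partial_\psi\varphi|\bigr\}.
\]
Both $E$ and $E_*=(1+\lambda)E/\lambda$ have finite norm, and $\inf E_*>0$.

\begin{silemma}[Uniform approximation]\label{lem:approx}
For $j=1,2,3$ and $z\ge1$, we have $\|(1+\lambda)\gamma_j\|<\infty$ and $\|(1+\lambda)(\gamma_j^z-\gamma_j)\|=O(1/z)$.
\end{silemma}

\begin{proof}
The argument is Watson's lemma with a uniform remainder. Fix a smooth function $\chi$ equal to one on $[0,1/6]$ and to zero on $[1/3,\infty)$.

\paragraph{Small intensities.}
The function $\bar y_t(\zeta)=y_t(\zeta)/\zeta$ is smooth on $[-1,1]\times[0,1/3]$, and in \eqref{eq:Phi} we have $(1+\lambda)u=aE_*\bar y_t(aE)$. By \eqref{eq:dpsi}, each $a$-derivative of $(1+\lambda)\Phi(a)$ has bounded norm, uniformly over $a\le1/3$. This proves the first assertion. Three integrations by parts give
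\[
 \E\chi(\xi)e^{-z\xi}=\sum_{j=1}^3\frac{j!\,\gamma_j}{z^j}+\frac1{z^3}\int_0^{1/3}(\chi\Phi')'''(a)\,e^{-za}\,da .
\]
After multiplication by $1+\lambda$, the last term has norm $O(z^{-4})$.

\paragraph{The remaining intensities.}
Taylor's formula at $a=1$ gives a constant $\beta_z$ and a function $\varphi_z$ with
\[
 \{1-\chi(a)\}e^{-za}=e^{-z}+\beta_z(a-1)+(a-1)^2\varphi_z(a),\qquad \|\varphi_z\|_{C^2[0,\infty)}=O(z^4e^{-z/6}).
\]
The linear term has mean zero because $\E\xi=1$. Regard $\xi$ as a function of $(\lambda,\psi,t,v)$. It is affine in $t$, and we claim that
\begin{equation}\label{eq:xi}
 |\xi-1|+(1+\lambda)|\partial_\lambda\xi|+|\partial_\psi\xi|+|\partial_t\xi|=O(\Delta),\qquad
 \Delta=\frac1{1+\lambda v}+\frac{\log(2+\lambda)}{1+\lambda}.
\end{equation}
For $\lambda\le1$ this follows from smoothness, since $\Delta\ge1/2$. For $\lambda\ge1$, the function $1-g_t(\lambda v)=\int_0^1e^{-\lambda vw}h_t(w)\,dw$ and its images under $\partial_t$ and $\lambda\partial_\lambda$ are $O(1/(1+\lambda v))$. Integrating in $v$ and using \eqref{eq:dpsi} shows that $1-E$, $\lambda\partial_\lambda E$, and $\partial_\psi E$ are $O(\log(2+\lambda)/(1+\lambda))$. As $E$ is bounded below for $\lambda\ge1$, the claim follows.

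By \eqref{eq:xi}, the function $(\xi-1)^2\varphi_z(\xi)h_t(v)$ and its images under $(1+\lambda)\partial_\lambda$, $\partial_\psi$, and $\partial_t^2$ are all $O(\Delta^2\|\varphi_z\|_{C^2})$. Also $\int_0^1\Delta^2dv=O(1/(1+\lambda))$. Using \eqref{eq:dpsi} once more, we get
\[
 \|(1+\lambda)\,\E(\xi-1)^2\varphi_z(\xi)\|=O(z^4e^{-z/6}).
\]

\paragraph{Solving for the coefficients.}
Apply both estimates at $z$, $2z$, and $3z$. They give
\[
 \Bigl\|(1+\lambda)\Bigl\{R_i-\sum_{j=1}^3\frac{j!\,\gamma_j}{(iz)^j}\Bigr\}\Bigr\|=O(z^{-4}),\qquad i=1,2,3 .
\]
The $\gamma_j^z$ are exactly the solution of $R_i=\sum_jj!\,\gamma_j^z/(iz)^j$. Hence $\|(1+\lambda)(\gamma_j^z-\gamma_j)\|=O(z^{j-4})$.
\end{proof}

\subsection{Injectivity and estimation}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Take $\epsilon$ from Lemma~\ref{lem:signs}. The function $(1+\lambda)\gamma_1=2E_*/\nu$ is bounded below. For large $z$, Lemma~\ref{lem:approx} therefore gives $\gamma_1^z>0$ and
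\[
 \Bigl\|\frac{Y^z-Y}{1+\lambda}\Bigr\|+\Bigl\|\frac{Z^z-Z}{(1+\lambda)^2}\Bigr\|=O(1/z).
\]
The norms of $Y/(1+\lambda)$ and $Z/(1+\lambda)^2$ are finite. So the three quantities in \eqref{eq:signs} change by $O(1/z)$, $O((1+\lambda)/z)$, and $O((1+\lambda)^2/z)$, respectively. For $z\ge z_0$, \eqref{eq:signs} thus holds for $(Y^z,Z^z)$ with a smaller $c$.

Suppose $Y^z$ takes the same value $y$ at two points $(\lambda_1,\psi_1)$ and $(\lambda_2,\psi_2)$ of $\Sigma$, with $\psi_1\le\psi_2$. For $\psi\in[\psi_1,\psi_2]$ we have $Y^z(\lambda_1,\psi)\le y\le Y^z(\lambda_2,\psi)$. Hence there is a unique $\lambda(\psi)$ with $Y^z(\lambda(\psi),\psi)=y$. This curve joins the two points, and along it
\[
 dZ^z/d\psi=\{Y^z,Z^z\}/\partial_\lambda Y^z\ge c .
\]
This proves (iii) and shows that $(Y^z,Z^z)$ is injective on $\Sigma$. Then $\kappa=\ell/E$ gives (i). Since $Y^z$ and $Z^z$ do not involve $\kappa$, we have $\det DM^z=-E\{Y^z,Z^z\}$. The bound $E\ge c\lambda/(1+\lambda)$ gives (ii).
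\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $D_i$ be the degrees, put $\widehat P_n(\zeta)=n^{-1}\sum_i\zeta^{D_i}$, and let $a_n=n^{-1/2}+n^{-1/d}$. The following bounds are uniform over bounded sets of $\zeta\in\mathbb C$.

Given node $1$, $D_1$ is binomial with $n-1$ trials and success probability $\pi_1$, where $n\pi_1=\kappa g_{t(X_1)}(\lambda V_1)+O(n^{-1/d})$. Thus $\E\widehat P_n(\zeta)=\E\zeta^D+O(n^{-1/d})$. With probability $1-O(1/n)$, nodes $1$ and $2$ are more than twice the connection range apart. In that case the conditional mean of $\zeta^{D_1}\bar\zeta^{D_2}$ is
\[
 \{1+(\zeta-1)\pi_1+(\bar\zeta-1)\pi_2\}^{n-2},
\]
which is within $O(1/n)$ of the product of the two one-node conditional means. The conditional exponential moments of the degrees are always bounded. So $\widehat P_n(\zeta)$ has variance $O(1/n)$.

By Cauchy's formula, $\widehat P_n$ and $\widehat P_n'$ converge locally uniformly at rate $O_p(a_n)$. The same rate follows for $\widehat\ell=\widehat P_n'(1)$ and for the plug-in estimate $(\widehat Y,\widehat Z)$ of \eqref{eq:M} at $z=z_0$. Let $(\widehat\lambda,\widehat\psi)$ minimize the distance from $(Y^z,Z^z)$ to $(\widehat Y,\widehat Z)$ over $\Sigma$. By \eqref{eq:signs}, this injective map is proper and has nonsingular derivative. The minimizer is therefore consistent, with error $O_p(a_n)$. Finally put $\widehat\kappa=\widehat\ell/E(\widehat\lambda,\widehat\psi)$. All denominators are nonzero with probability tending to one.
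\end{proof}

\section{Failure of mean degree, transitivity, and assortativity}\label{s:fail}

For a function $\varphi$ of several marks, let $[\varphi]=\av{\int\varphi\prod_ih_t(v_i)\,dv_i}$. Put $e_{ij}=e^{-\lambda v_iv_j}$ and $H_{ij}=1-e_{ij}$. Then $E=[H_{12}]$. Define also
\[
 S=[H_{12}H_{13}],\quad T=[H_{12}H_{13}H_{23}],\quad P=[H_{12}H_{13}H_{24}],\quad Q=[H_{12}H_{13}H_{14}].
\]
Equation (7) of \citet{pr2025} states that $\ell=2\eta E$, that $C=3T/(4S)$, and, after rearrangement, that
\begin{equation}\label{eq:r}
 \frac{r-C}{\ell}=\frac{\mathcal A-C\mathcal B}{\ell\mathcal B+SE^2},\qquad \mathcal A=PE-S^2,\quad\mathcal B=QE-S^2 .
\end{equation}
We use the coordinate $s=\av{t^2}=3\psi$. At $s=0$, the derivative $\partial_s$ multiplies the integrand of $[\varphi]$ by $\sum_{i<j}(2v_i-1)(2v_j-1)$.

\begin{silemma}[Existence of profiles]\label{lem:C}
At $\psi=0$, we have $\partial_\lambda C>0$ for every $\lambda>0$.
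\end{silemma}

\begin{proof}
Draw $(V_1,V_2,V_3)$ with density proportional to $H_{12}H_{13}$, so that $1-T/S=\E e^{-\lambda V_2V_3}$. Let
\[
 G(y)=\int_0^y(1-e^{-x})\,dx,\qquad\Gamma(y)=\int_0^y\{G(x)/x\}^2dx.
\]
Then $y=\lambda V_1$ has distribution function $\Gamma(\cdot)/\Gamma(\lambda)$. Given $y$, the variables $V_2,V_3$ are independent with distribution function $v\mapsto G(yv)/G(y)$.

Write $\el\varphi(y)=y\varphi'(y)/\varphi(y)$ for the elasticity of a positive function. If $\varphi$ has nonincreasing elasticity, so does its primitive. Indeed, the reciprocal elasticity of the primitive is $\int_0^1\varphi(yv)/\varphi(y)\,dv$, which is nondecreasing. Starting from $1-e^{-y}$, we find that $\el G$ and $\el\Gamma$ are nonincreasing. Also $1<\el G<2$, since $G'$ is increasing, strictly concave, and zero at the origin.

Generate the three variables from fixed uniform quantiles. Then
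\[
 \frac{d\log y}{d\log\lambda}=\frac{\el\Gamma(\lambda)}{\el\Gamma(y)}\in(0,1],\qquad
 \frac{d\log V_i}{d\log y}=\frac{\el G(y)}{\el G(yV_i)}-1\in(-\tfrac12,0]\quad(i=2,3).
\]
So $d\log(\lambda V_2V_3)/d\log\lambda\in(0,1]$. Differentiation under the expectation proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Lemma~\ref{lem:C} and the implicit function theorem give the profiles. Define
\[
 \mathsf e=[e_{12}],\quad\mathsf s=[e_{12}e_{13}],\quad\mathsf q=[e_{12}e_{13}e_{14}],\quad
 \mathsf t=[e_{12}e_{13}e_{23}],\quad\mathsf p=[e_{13}H_{12}e_{24}].
\]
Expanding the products gives $E=1-\mathsf e$, $S=1-2\mathsf e+\mathsf s$, and
\begin{equation}\label{eq:comp}
 N:=S-T=\mathsf e-2\mathsf s+\mathsf t,\qquad
 \mathcal A=E\mathsf p-(\mathsf e-\mathsf s)^2,\qquad
 \mathcal B=E(\mathsf s-\mathsf q)-(\mathsf e-\mathsf s)^2 .
\end{equation}
For part (i), evaluate everything at $s=0$ and $\lambda=10^6$, and write $\mathcal D=\lambda\partial_\lambda$.

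\paragraph{Leading terms.}
Let $k_0(y)=\int_0^1e^{-yv}dv$ and $k_1(y)=\int_0^1(2v-1)e^{-yv}dv$. Then $|k_1|\le k_0\le\min(1,1/y)$ and $|yk_0'|\le k_0$. The integral $I=\int_0^\lambda k_0$ is within $e^{-\lambda}$ of $\log\lambda$ plus Euler's constant, so $I=14.39272\ldots$. Direct integration gives
\[
 \lambda\mathsf e=I,\qquad\lambda\mathcal D\mathsf e=1-e^{-\lambda}-I,\qquad\lambda\partial_s\mathsf e=I-4+4I/\lambda .
\]
For $(\mathsf x,j)=(\mathsf s,2)$ and $(\mathsf q,3)$, we have $\lambda\mathsf x=\int_0^\lambda k_0^j$, $\lambda\mathcal D\mathsf x=\lambda k_0(\lambda)^j-\lambda\mathsf x$, and
\[
 \lambda\partial_s\mathsf x=\int_0^\lambda\Bigl\{\binom j2k_0^{j-2}k_1^2+jk_0^{j-1}k_1\Bigl(\frac{2y}\lambda-1\Bigr)\Bigr\}dy .
\]
Dropping $2y/\lambda$ and extending the integrals to infinity costs at most $(6I+3)/\lambda<10^{-4}$. Over $(0,\infty)$,
\begin{align*}
 \textstyle\int k_0^2&=2\log2,&\textstyle\int k_0k_1&=1-2\log2,&\textstyle\int k_1^2&=\tfrac23(1-\log2),\\
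 \textstyle\int k_0^3&=\tfrac92\log3-6\log2,&\textstyle\int k_0^2k_1&=\tfrac23-\textstyle\int k_0^3,&\textstyle\int k_0k_1^2&=\tfrac12-\tfrac23\log2 .
\end{align*}
To check these values, expand each integrand in terms $e^{-jy}y^{-n}$ and integrate by parts. The divergent parts cancel. A term with $j\ge1$ contributes $\frac{(-j)^{n-1}}{(n-1)!}(\sum_{i=1}^{n-1}1/i-\log j)$, and a term with $j=0$ contributes nothing. Each entry below is therefore correct to within $2\cdot10^{-4}$.
\begin{center}
\begin{tabular}{@{}crrr@{}}\toprule
 $\mathsf x$&$\lambda\mathsf x$&$\lambda\mathcal D\mathsf x$&$\lambda\partial_s\mathsf x$\\\midrule
 $\mathsf e$&$14.3927$&$-13.3927$&$10.3928$\\
 $\mathsf s$&$1.3863$&$-1.3863$&$0.9772$\\
 $\mathsf q$&$0.7849$&$-0.7849$&$0.4683$\\\bottomrule
\end{tabular}
\end{center}

\paragraph{Remainders.}
The substitution $(v_2v_3,v_1v_3,v_1v_2)$ shows that the integral of $e_{12}e_{13}e_{23}$ over $(0,\infty)^3$ is $\mathsf t_*=\frac12(\pi/\lambda)^{3/2}<0.0028/\lambda$. Thus
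\[
 \mathsf t\le\mathsf t_*,\qquad|\mathcal D\mathsf t|\le\tfrac32\mathsf t_*,\qquad|\partial_s\mathsf t|\le3\mathsf t_* .
\]
Next, $\mathsf p=\iint k_0(\lambda v_1)H_{12}k_0(\lambda v_2)\,dv_1dv_2$ and $|\mathcal DH_{12}|\le1$. Thus
\[
 \mathsf p\le\mathsf e^2,\qquad|\mathcal D\mathsf p|\le3\mathsf e^2,\qquad|\partial_s\mathsf p|\le6\mathsf e^2,\qquad\text{with }\lambda\mathsf e^2<2.1\cdot10^{-4}.
\]

\paragraph{The slope of the profile.}
The table and these bounds give
\[
 \lambda S\,\mathcal D(N/S)\in[-10.63,-10.61],\qquad\lambda S\,\partial_s(N/S)\in[8.42,8.46].
\]
Holding $C=\frac34(1-N/S)$ fixed therefore requires $\vartheta:=d\log\lambda/ds\in(0.79,0.80)$. Let a prime denote $\partial_s+\vartheta\mathcal D$. Then $|\mathsf e'|,|\mathsf s'|\le0.4/\lambda$, $|\mathsf p'|\le9\mathsf e^2$, and $0.027\le\lambda(\mathsf s-\mathsf q)'\le0.035$. By \eqref{eq:comp},
\[
 \lambda|\mathcal A'|\le0.002,\qquad0.026\le\lambda\mathcal B'\le0.04 .
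\]
Since $C>0.74$, the numerator in \eqref{eq:r} has derivative at most $-0.017/\lambda$. Its absolute value is at most $1/\lambda$. Since $\ell\le30$, the denominator lies in $[0.99,1.01]$, and its derivative is at most $4/\lambda$ in absolute value. The quotient rule gives $r'<0$, which proves (i).

\paragraph{An independent model with the same summaries.}
As $\lambda\to0$, the leading terms of $E,S,T,P$ are $\lambda\av{m_1^2}$, $\lambda^2\av{m_1^2m_2}$, $\lambda^3\av{m_2^3}$, and $\lambda^3\av{m_1^2m_2^2}$, while $Q=O(\lambda^3)$. So the right side of \eqref{eq:r} is analytic in $(\lambda,s,\ell)$ near the origin. At $\lambda=\ell=0$ it equals
\[
 \frac{\av{m_1^2m_2^2}\av{m_1^2}-\av{m_1^2m_2}^2}{\av{m_1^2m_2}\av{m_1^2}^2}=\frac s3+O(s^2).
\]
Also $C/\lambda$ is analytic and positive there, so $d\lambda/ds=O(\lambda)$ along profiles. The profile from $(\lambda_0,10,0)$ therefore has positive initial slope for some small $\lambda_0>0$.

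By compactness, the profiles from $(\lambda',10,0)$ with $\lambda'\in[\lambda_0,10^6]$ exist on a common interval of $\psi$. On a short enough interval they depend continuously on $\lambda'$ and keep $\eta\in[5,15]$. For small $\psi>0$, the increment of $r$ is positive at $\lambda'=\lambda_0$ and negative at $\lambda'=10^6$. It vanishes at some intermediate $\lambda'$, which proves (ii).
\end{proof}

\section{Classification in the general model}\label{s:general}

\subsection{From motif densities to infinite node density}

Draw $X$ with density $f$ and put $\mu=\mu_X$. Given $X$, take a Poisson process of points $(\tau_i,u_i,w_i)$ on $(0,\infty)\times\R^d\times(0,\infty)$ with intensity $d\tau\,du\,\mu(dw)$. Add a root $o$ with $\tau_o=0$, $u_o=0$, and $w_o\sim\mu/|\mu|$. Join each pair independently with probability $q(w_i,w_j;u_i-u_j)$. Call the resulting graph $G_\infty$, and call $\tau_i$ the label of $i$. Let $G_\tau$ be the rooted subgraph induced by the labels at most $\tau$.

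\begin{silemma}[Extrapolation in the density]\label{lem:extra}
For every $\tau<\infty$ and every $R\in\mathbb N$, the motif densities determine the law of the ball of graph radius $R$ about $o$ in $G_\tau$.
\end{silemma}

\begin{proof}
Let $\varphi$ be a function of the rooted isomorphism class of this ball, with $|\varphi|\le1$. For a finite set $U$ of nonroot vertices, let $\varphi(U)$ be its value on the graph induced by $U\cup\{o\}$, and put
\[
 \nabla\varphi(U)=\sum_{U'\subseteq U}(-1)^{\#(U\setminus U')}\varphi(U').
\]
If some vertex of $U$ is farther than $R$ from $o$ in that induced graph, it affects no term, and the terms cancel in pairs. So only subsets of the ball that form a connected graph together with $o$ contribute. M\"obius inversion gives $\varphi(G_\tau)=\sum_U\nabla\varphi(U)$. This is a factorial moment expansion in the spirit of \citet{blasz1995}.

The number $n_R$ of nonroot vertices in the ball is dominated by a Poisson variable, because $K^\circ$ and $f$ are bounded. Hence $\E\sum_U|\nabla\varphi(U)|\le\E3^{n_R}<\infty$, and expectations may be taken term by term.

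The sum over sets of a given size is a finite linear combination of rooted induced counts of connected graphs. By inclusion--exclusion over added edges, it is also such a combination of rooted injective homomorphism counts. The coefficients depend only on $\varphi$. By the Mecke formula \citep[Chapter~4]{lp2017}, the rooted count of a motif $F$ with $v$ vertices has mean $\tau^{v-1}m(F)$.
\end{proof}

Let $O=\{u:|K^\circ\cap(K^\circ+u)|>0\}$. This is a bounded, open, symmetric neighborhood of $0$. Let $N_i$ be the set of vertices that share infinitely many neighbors with $i$ in $G_\infty$. For a function $\varphi_j$ of the vertex $j$, write
\[
 \mathsf L[\varphi_j]=\lim_{\tau\to\infty}\tau^{-1}\sum_{j:\,\tau_j\le\tau}\varphi_j .
\]

\begin{silemma}[Averages at infinite density]\label{lem:slln}
Almost surely the positions are dense and $G_\infty$ is connected. Moreover, almost surely, for all vertices $i,i'$ and all bounded continuous $\varphi$,
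\begin{align}
 \mathsf L[\one\{j\in N_i\triangle N_{i'}\}]&=|\mu|\,|O\triangle(O+u_i-u_{i'})|,\label{eq:L1}\\
 \mathsf L[\one\{j\in N_i\}\varphi(u_j,w_j)]&=\int\one_O(u-u_i)\,\varphi(u,w)\,du\,\mu(dw),\label{eq:L2}\\
 \mathsf L[\one\{j\sim i\}\varphi(u_j,w_j)]&=\int q(w_i,w;u-u_i)\,\varphi(u,w)\,du\,\mu(dw).\label{eq:L3}
\end{align}
\end{silemma}

\begin{proof}
Every nonempty open set receives infinitely many points, so the positions are dense. By the Mecke formula, we may condition on $X$ and treat $i,i'$ as fixed points added to the process. Their common neighbors then arrive, in the label coordinate, as a homogeneous Poisson process. Since marks are positive, its rate is positive exactly when $u_i-u_{i'}\in O$. So $N_i=\{j:u_j-u_i\in O\}$, and connectedness follows from density.

Each of the three vertex sets in the displays is now a homogeneous marked Poisson process of finite rate. The identities follow from the strong law and the almost sure weak convergence of empirical measures.
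\end{proof}

\subsection{Recovery of positions and marks}

We use the theorem of \citet{cd1960} in the following form. If $\pi$ is a probability measure on $\R^d$ and $\varphi$ is a bounded continuous function with $\varphi=\varphi*\pi$, then every point of the support of $\pi$ is a period of $\varphi$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The conditions in (i) imply equal motif densities, by a linear change of variables in \eqref{eq:m}. Suppose conversely that the motif densities agree.

\paragraph{Coupling.}
For $R\in\mathbb N$, let $\mathcal G_R$ be the ball of radius $R$ in $G_R$, with its labels. Given the unlabeled ball, the nonroot labels are independent and uniform on $[0,R]$. By Lemma~\ref{lem:extra}, $\mathcal G_R$ has the same law in both models. Since $\mathcal G_R$ is a function of $\mathcal G_{R+1}$, the whole sequence has the same law as well.

The sequence takes values in a standard Borel space. We may therefore draw it once and then draw each model's latent variables from their conditional law. By connectedness, the balls exhaust $G_\infty$. We obtain a single labeled graph whose vertices carry both $(u_i,w_i)$ and $(\tilde u_i,\tilde w_i)$. The sets $N_i$ and the operation $\mathsf L$ are common to the two models. Fix an outcome on which Lemma~\ref{lem:slln} holds for both.

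\paragraph{Positions.}
The function $h\mapsto|O\triangle(O+h)|$ is continuous and equals $2|O|$ outside a compact set. It vanishes only at $0$, because a bounded set of positive volume has no nonzero period. The same holds for $\tilde O$. Comparing \eqref{eq:L1} in the two models shows that $u_i\mapsto\tilde u_i$ and its inverse are uniformly continuous. The map therefore extends to a uniformly continuous homeomorphism $\Psi:\R^d\to\R^{\tilde d}$ with $\Psi(0)=0$.

Use \eqref{eq:L2} to average $\tilde u_j=\Psi(u_j)$ over $j\in N_i$, where it is bounded. In the second model the average is $\tilde u_i$, by symmetry of $\tilde O$. In the first it is the mean of $\Psi$ over $u_i+O$. By density and continuity,
\[
 \Psi(u)=\frac1{|O|}\int_O\Psi(u+v)\,dv\qquad\text{for all }u\in\R^d .
\]
For fixed $h$, the increment $\Psi(\cdot+h)-\Psi(\cdot)$ satisfies the same equation, and it is bounded by uniform continuity. Since $O$ generates $\R^d$, the Choquet--Deny theorem shows that the increment is the constant $\Psi(h)$. So $\Psi$ is additive and continuous, hence an invertible linear map $A$. In particular $d=\tilde d$.

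\paragraph{Kernel and marks.}
The function $\Lambda(w)=\int q(w,w';u)\,du\,\mu(dw')$ is continuous and strictly increasing. Taking $\varphi=1$ in \eqref{eq:L3} gives $\Lambda(w_j)=\tilde\Lambda(\tilde w_j)$ for every vertex $j$. Let $\pi$ be the image of $\mu$ under $\Lambda$, and define $\tilde\pi$ likewise.

Apply \eqref{eq:L2} and \eqref{eq:L3} at the root to bounded continuous functions of
\[
 (u_j,\Lambda(w_j))=(A^{-1}\tilde u_j,\tilde\Lambda(\tilde w_j)).
\]
The first identity gives $\one_O(u)\,du\,\pi(dy)=|\det A|\,\one_{\tilde O}(Au)\,du\,\tilde\pi(dy)$, so $\pi=|\det A|\,\tilde\pi$. The second then equates the two link functions almost everywhere for $du\,\pi(dy)$. Taking logarithms of their complements gives
\[
 w_o\,\Lambda^{-1}(y)\,k^\circ(u)=\tilde w_o\,\tilde\Lambda^{-1}(y)\,\tilde k^\circ(Au).
\]
Both kernels have essential supremum one. With $\alpha=w_o/\tilde w_o$, it follows that $\tilde\Lambda^{-1}=\alpha\Lambda^{-1}$ holds $\pi$-almost everywhere, and that $k^\circ=\tilde k^\circ\circ A$ almost everywhere. Both windows have volume one, so $|\det A|=1$ and $\pi=\tilde\pi$.

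Consequently $\tilde\mu$ is the image of $\mu$ under $w\mapsto\alpha w$. The definition of $\tilde\Lambda$ then gives $\tilde\Lambda(w)=\Lambda(\alpha w)$. For $\mu$-almost every $w$,
\[
 \Lambda(w)=\tilde\Lambda(\alpha w)=\Lambda(\alpha^2w),
\]
which forces $\alpha=1$.

We have shown that $\mu_X=\tilde\mu_{\tilde X}$ almost surely under the coupling. Finally,
\[
 \kappa^{-1}=\E|\mu_X|^{-1},\qquad f(X)=|\mu_X|/\kappa,\qquad H_X^\circ=\mu_X/|\mu_X| .
\]
This proves (i). Both objects in (ii) are functionals of the law of $(f(X),H_X^\circ)$, so (ii) follows.

\paragraph{No finite list suffices.}
We use the antipodal argument familiar from the Hobby--Rice theorem \citep{hr1965}. Let $F_1,\dots,F_M$ be motifs. For $y\in\R^{M+2}$ with $\sum_j|y_j|=2\kappa$, let $\mu_y^\pm$ be the measure with mass $\max(\pm y_j,0)$ at the mark $j$, for $1\le j\le M+2$. The map
\[
 y\longmapsto\Bigl(|\mu_y^+|-|\mu_y^-|,\ \bigl\{J_{F_i}(\mu_y^+)-J_{F_i}(\mu_y^-)\bigr\}_{i\le M}\Bigr)
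\]
is continuous and odd, from a sphere of dimension $M+1$ to $\R^{M+1}$. By the Borsuk--Ulam theorem it has a zero. At that zero, $\mu^+_y$ and $\mu^-_y$ are mutually singular and each has mass $\kappa$.

In the first model take $\mu_x=\mu_y^+$ everywhere. In the second take $\mu_y^+$ on half of the torus and $\mu_y^-$ on the other half. By \eqref{eq:m}, the two models agree on $F_1,\dots,F_M$. By \eqref{eq:psi}, they have $\psi=0$ and $\psi=1$. This proves (iii).
\end{proof}

\begin{thebibliography}{99}
\bibitem[Atamanchuk et al.(2023)]{adl2023} C. Atamanchuk, L. Devroye, and G. Lugosi. A note on estimating the dimension from a random geometric graph. arXiv:2311.13059, 2023.
\bibitem[Bernard and Lachi\`eze-Rey(2026)]{bl2026} R. Bernard and R. Lachi\`eze-Rey. Distinguishability and community recovery in the weight-dependent random connection model. arXiv:2611.37625, 2026.
\bibitem[B{\l}aszczyszyn(1995)]{blasz1995} B. B{\l}aszczyszyn. Factorial moment expansion for stochastic systems. \emph{Stochastic Process. Appl.}, 56:321--335, 1995.
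\bibitem[Bonato and Janssen(2011)]{bj2011} A. Bonato and J. Janssen. Infinite random geometric graphs. \emph{Ann. Comb.}, 15:597--617, 2011.
\bibitem[Bonato et al.(2016)]{bjq2016} A. Bonato, J. Janssen, and A. Quas. Geometric random graphs and Rado sets in sequence spaces. arXiv:1610.02381, 2016.
\bibitem[Borgs et al.(2010)]{bcl2010} C. Borgs, J. Chayes, and L. Lov\'asz. Moments of two-variable functions and the uniqueness of graph limits. \emph{Geom. Funct. Anal.}, 19:1597--1619, 2010.
\bibitem[Borgs et al.(2018)]{bccl2018} C. Borgs, J. Chayes, H. Cohn, and L. M. Lov\'asz. Identifiability for graphexes and the weak kernel metric. arXiv:1804.03277, 2018.
\bibitem[Choquet and Deny(1960)]{cd1960} G. Choquet and J. Deny. Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{C. R. Acad. Sci. Paris}, 250:799--801, 1960.
\bibitem[Hobby and Rice(1965)]{hr1965} C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.}, 16:665--670, 1965.
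\bibitem[van der Hofstad et al.(2023)]{vdh2023} R. van der Hofstad, P. van der Hoorn, and N. Maitra. Local limits of spatial inhomogeneous random graphs. \emph{Adv. Appl. Probab.}, 55, 2023.
\bibitem[Last and Penrose(2017)]{lp2017} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[Newman(2002)]{newman2002} M. E. J. Newman. Assortative mixing in networks. \emph{Phys. Rev. Lett.}, 89:208701, 2002.
\bibitem[Papamichalis and Ruane(2025)]{pr2025} M. Papamichalis and R. Ruane. Decomposing degree assortativity in sparse spatial networks. arXiv:2512.20019, 2025.
\bibitem[Patularu and van der Hoorn(2026)]{patularu2026} A.-E. Patularu and P. van der Hoorn. Limiting behavior of degree-degree metrics under local convergence in probability. arXiv:2602.17289, 2026.
\end{thebibliography}

\end{document}
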